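\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Asymptotically efficient nonparametric prediction\\ for ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Onzon (2013) gave an efficiency bound for prediction in parametric LAN families, and showed that a bivariate Ornstein--Uhlenbeck process with drift $-Qx$ can be forecast at horizon $h$ with quadratic error $h^2e^{-2hQ}/T$. We solve the efficiency problem when the drift is an unknown function on $\R^d$, $d\le3$. The nonparametric version of the bound is infinite in most cases. Nevertheless, once truncated to the region that the process has had time to visit, it is the exact local minimax risk. The lower bound applies to every predictor, and one predictor attains it uniformly. Around the bivariate Ornstein--Uhlenbeck process the optimal risk is asymptotic to $e^{-2hQ}\log\log T/(T\det Q)$, however small, smooth and rapidly decreasing the unknown perturbation of the drift is in any given Schwartz seminorm.
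\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that a stationary Markov process is observed up to time $T$, and that $f(X_{T+h})$ is to be forecast. If the parameter $\theta$ were known, one would use the conditional expectation $r(X_T,\theta)$. The mean squared distance from a predictor to this ideal forecast is the quadratic error of prediction (QEP). Bosq and Onzon (2012) and Onzon (2013) built an efficiency theory for this risk. In a locally asymptotically normal (LAN) family with information $I(\theta)$ and stationary law $\mu_\theta$, the bound is
\begin{equation}\label{eq:onzon}
\frac1T\int (\mathrm J_\theta r(x,\theta))\,I(\theta)^{-1}(\mathrm J_\theta r(x,\theta))'\,d\mu_\theta(x),
\end{equation}
where $\mathrm J_\theta$ is the Jacobian. Onzon (2013) proves it for regular estimators of the function $r(\cdot,\theta)$, and transfers it to those predictors whose QEP is equivalent to their risk of estimation. His main example is a bivariate Ornstein--Uhlenbeck process, where \eqref{eq:onzon} equals $h^2e^{-2hQ}/T$ and is attained.

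This theory supposes that the dynamics are known up to finitely many parameters. In estimation one removes that restriction by taking the supremum of the bound over parametric submodels. For scalar ergodic diffusions this is done in Kutoyants (2004) and Kutoyants and Yoshida (2007). For periodic multivariate diffusions see Nickl and Ray (2020) and Giordano and Ray (2025). M\"uller, Schick and Wefelmeyer (2006) estimate conditional expectations efficiently, at a fixed state, in semiparametric autoregressions. Mou (2025) bounds the error of estimating the value function of a diffusion in a finite basis.

The efficiency results just cited concern fixed functionals or compact state spaces. A predictor, in contrast, is evaluated at $X_T$, which may fall where the process has seldom been. We show that this changes the optimal rate, and we compute the optimal risk with its constant. The bivariate Ornstein--Uhlenbeck process turns out to be a critical case, with an iterated logarithm.

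Two earlier results resemble parts of this picture. Falahatgar et al.\ (2016) found the rate $\log\log n/n$ for predicting a two-state Markov chain; see also Han, Jana and Wu (2023). There the cause is a vanishing spectral gap, whereas our processes mix at a uniform exponential rate. Also, the threshold $d=4(\alpha-1)/\alpha$ found below appears in the work of Wang (2022) on the Wasserstein convergence of occupation measures.

\subsection{Notations}

Throughout, $d\in\{1,2,3\}$, $\alpha\in(1,2]$, $M\ge1$ and $h>0$ are fixed, and $T$ is large. We put
\[
\br x=(1+|x|^2)^{1/2},\qquad \rho(x)=\br x^{\alpha-1},\qquad \tau=(\log T)^2 .
\]
The norms $\|\cdot\|_p$ refer to Lebesgue measure. For a density $\mu$ we write $\mu(F)=\int F\mu$ and $\|F\|_\mu^2=\mu(|F|^2)$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants $c,C$ and terms $o(\cdot)$ are uniform over the class $\Theta$ defined below. A quantity is \emph{negligible} if it is $O(T^{-k})$ for every $k$.

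\subsection{Model and problem}

We observe $X_{(T)}=(X_t,\,0\le t\le T)$, where $X$ is the stationary solution in $\R^d$ of
\[
dX_t=b(X_t)\,dt+dW_t .
\]
The unknown drift belongs to the set $\Theta$ of the $C^\infty$ vector fields that satisfy the following assumption.

\begin{assumption}\label{ass}
There is a function $U$, smooth outside the origin and positively homogeneous of degree $\alpha$, such that
\begin{enumerate}
\item $U\ge1/M$ and $|D^kU|\le M$ for $k\le3$ on the unit sphere;
\item $|b+\nabla U|\le M$ and $|Db|+|D^2b|\le M\br x^{\alpha-2}$ on $\R^d$.
\end{enumerate}
\end{assumption}

The function $U$ is determined by $b$ and is also unknown. The drift need not be a gradient. An Ornstein--Uhlenbeck drift $-Qx$, with $Q$ symmetric positive definite, has $\alpha=2$ and $U(x)=x'Qx/2$. Since $x\cdot\nabla U=\alpha U$, we have $|\nabla U|\asymp\rho$ for $|x|\ge1$.

Let $L$, $P_t$, $p_t(x,y)$ and $\mu$ be the generator, semigroup, transition density and invariant density of $b$. The same objects for a drift $\wt b$ carry a tilde. Fix $f\in C^2(\R^d)$ with bounded first and second derivatives, and put $u_t=P_tf$ and $r(x,b)=u_h(x)$. A predictor is any measurable function $\wh p$ of $X_{(T)}$, and its QEP is
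\[
R_T(\wh p,b)=\E_b\big(\wh p-r(X_T,b)\big)^2 .
\]
The choice $f(x)=v\cdot x$ corresponds to forecasting $X_{T+h}$ in the direction $v$.

The derivative of $r(x,\cdot)$ in a direction $\beta$ is $\int g(x,y)\cdot\beta(y)\,dy$, and the information per unit time in that direction is $\|\beta\|_\mu^2$. So the supremum over parametric submodels of the integrand of \eqref{eq:onzon} is $V(x)$, where
\[
g(x,y)=\int_0^hp_s(x,y)\nabla u_{h-s}(y)\,ds,\qquad V(x)=\int\frac{|g(x,y)|^2}{\mu(y)}\,dy .
\]
We truncate its integral to the region where $\mu$ exceeds roughly $1/T$:
\[
B_T(b)=\int_{\{2U\le\log T\}}V(x)\mu(x)\,dx .
\]
The size of $B_T$ is measured by
\[
\ell_T=\begin{cases}1&\text{if }\gamma<0,\\ \log\log T&\text{if }\gamma=0,\\ (\log T)^\gamma&\text{if }\gamma>0,\end{cases}
\qquad\text{where }\gamma=d-4+\frac4\alpha .
\]
Indeed $\int_{\{2U\le\log T\}}\rho^{d-4}\asymp\ell_T$. Finally, a \emph{neighbourhood} of $b_0\in\Theta$ is a set
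\[
\mathcal U=\{b_0+\beta:\ \beta\in C_c^\infty,\ \br x^m|D^k\beta(x)|\le\eta\text{ for all }x\text{ and all }k\le m\},
\]
with $m\ge2$ and $0<\eta\le1/2$. Its elements satisfy Assumption~\ref{ass} with $M+1$ in place of $M$.

\subsection{Summary of the results}

In Section~\ref{sec:lower} we prove that for every $b_0\in\Theta$ and every neighbourhood $\mathcal U$ of $b_0$,
\[
\inf_{\wh p}\ \sup_{b\in\mathcal U}\ TR_T(\wh p,b)\ge B_T(b_0)-o(\ell_T)
\]
(Theorem~\ref{th:lower}). No regularity of the predictor and no equivalence of risks is assumed. In Section~\ref{sec:upper} we construct a predictor $\wh p_T$ such that, uniformly over $\Theta$,
\[
TR_T(\wh p_T,b)\le B_T(b)+o(\ell_T)
\]
(Theorem~\ref{th:upper}).

For $f(x)=v\cdot x$ with $v\ne0$ we have $B_T(b)\asymp\ell_T$ at every $b\in\Theta$. Hence the rate $1/T$ is attainable if and only if $d=1$ and $\alpha>4/3$. Around an Ornstein--Uhlenbeck process the optimal rates in dimensions $1$, $2$ and $3$ are $1/T$, $\log\log T/T$ and $\log T/T$. In dimension $2$ we obtain, for every neighbourhood (Corollary~\ref{cor:OU}),
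\[
\inf_{\wh p}\ \sup_{b\in\mathcal U}R_T(\wh p,b)\sim\frac{v'e^{-2hQ}v}{\det Q}\cdot\frac{\log\log T}{T}.
\]

The proofs follow one picture. Near a distant point $x$, the natural length is $1/\rho(x)$ and the natural time is $1/\rho(x)^2$. A ball of that radius is visited about $n(x)=T\mu(x)\rho(x)^{2-d}$ times. The squared error of a forecast issued from $x$ is therefore of order $\rho(x)^{-2}/n(x)$. After multiplication by $\mu(x)$, the density cancels and $\rho(x)^{d-4}/T$ remains. Thus rare states contribute to the risk out to the edge of the visited region.

\section{Asymptotic bound for prediction}\label{sec:lower}

\subsection{Classical estimates}

We gather the standard facts that will be used.

\emph{Ergodicity.} For each $\lambda>0$ we have $Le^{\lambda\br x}\le C_\lambda-e^{\lambda\br x}$, and $p_1$ is bounded below on compact sets uniformly over $\Theta$. Harris' theorem (see Hairer and Mattingly, 2011) gives
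\begin{equation}\label{eq:mix}
\mu(e^{\lambda|x|})\le C_\lambda,\qquad \|p_t(x,\cdot)-\mu\|_1\lesssim e^{|x|-ct}.
\end{equation}
Consequently, if $k$ pieces of the stationary path are separated by gaps of length at least $t$, their joint law is within $Cke^{-ct}$, in total variation, of the product of their laws.

\emph{Derivatives of the semigroup.} Since $Db$ and $D^2b$ are bounded, differentiating the stochastic flow gives, for $s,t\le h$,
\begin{equation}\label{eq:flow}
|\nabla u_t|+|D^2u_t|\lesssim1,\qquad|\nabla u_t-\nabla u_s|\lesssim|t-s|^{1/2}+\rho\,|t-s| .
\end{equation}
Bismut's formula (Elworthy and Li, 1994) gives, for $F$ of polynomial growth and $0<t\le h$,
\begin{equation}\label{eq:bismut}
|\nabla P_tF|\lesssim t^{-1/2}(P_tF^2)^{1/2}.
\end{equation}
For $b,\wt b\in\Theta$ and $\delta=b-\wt b$, It\^o's formula gives
\begin{equation}\label{eq:duhamel}
u_t-\wt u_t=\int_0^tP_s(\delta\cdot\nabla\wt u_{t-s})\,ds=\int_0^t\wt P_s(\delta\cdot\nabla u_{t-s})\,ds .
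\end{equation}
Together, \eqref{eq:bismut} and \eqref{eq:duhamel} justify the expression of the derivative of $r$ by the kernel $g$. Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\|p_t(x,\cdot)-\wt p_t(x,\cdot)\|_1^2\le\int_0^tP_s|\delta|^2(x)\,ds .
\end{equation}

\emph{Local estimates.} Let $F>0$ solve $\frac12\Delta F+a\cdot\nabla F+qF=0$ in the unit ball, with $a,q$ bounded and Lipschitz. The Harnack and Schauder estimates give $|\nabla F(0)|+|D^2F(0)|\le CF(0)$ (Gilbarg and Trudinger, 2001). Let $F\ge0$ solve $\partial_tF=\frac12\Delta F-\dv(aF)$ for $-1<t\le0$ and $|y|<1$, with $a$ bounded. Moser's inequality gives $F(0,0)\le C\sup_t\int_{|y|<1}F(t,y)\,dy$ (Aronson and Serrin, 1967). In both cases $C$ depends only on $d$ and the bounds on the coefficients.

\subsection{Invariant density and transition densities}

Since $V$ contains $1/\mu$, we need the relative variation of $\mu$ far in the tails. No formula for $\mu$ is available when $b$ is not a gradient.

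\begin{lemma}\label{lem:mu}
We have $|\nabla\mu|\lesssim\rho\mu$, $|D^2\mu|\lesssim\rho^2\mu$ and $|\log\mu+2U|\lesssim\br x$. Moreover, as $|x|\to\infty$,
\begin{equation}\label{eq:logmu}
\nabla\log\mu=-2\nabla U+o(\rho),\qquad\Delta\log\mu=o(\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
Dilate the equation $\frac12\Delta\mu-\dv(b\mu)=0$ around $x$ by the factor $\rho(x)$. The local elliptic estimate gives the first two bounds. In particular, $\mu$ varies by a bounded factor on the ball with centre $x$ and radius $1/\rho(x)$. With \eqref{eq:mix}, this shows that $\mu\asymp1$ on each compact set and that $\mu(x)\le C_\lambda e^{-\lambda|x|}$ for every $\lambda$.

In this proof, cut $U$ off smoothly inside the unit ball. Put $\beta=b+\nabla U$, $a=-\nabla U-\beta$ and $q=2\nabla U\cdot\beta-\dv\beta$. Then $\varphi=\mu e^{2U}$ solves $\mathcal M\varphi=0$, where $\mathcal M=\frac12\Delta+a\cdot\nabla+q$, and
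\[
|a|+|q|\lesssim\rho,\qquad|Da|\lesssim\br x^{\alpha-2},\qquad|\nabla q|\lesssim\br x^{\alpha-2}\rho .
\]
Choose $\lambda$ large and then $R$ large, and put $\Psi=e^{2U-\lambda|x|}$. Since $x\cdot\nabla U\gtrsim|x|\rho$, on $\{|x|\ge R\}$ we have
\[
\mathcal Me^{\lambda|x|}<0,\qquad\mathcal Me^{-\lambda|x|}>0,\qquad\mathcal M\Psi=\big(\lambda\,b\cdot x/|x|+O_\lambda(1)\big)\Psi<0 .
\]
Suppose that $\mathcal MF\ge0$ there, that $F\le0$ on $\{|x|=R\}$, and that $F/\Psi\to0$ at infinity. Then $F\le0$, because $F/\Psi$ cannot have a positive maximum. Applying this to $\varphi-Ce^{\lambda|x|}$ and to $C^{-1}e^{-\lambda|x|}-\varphi$ shows that $\psi=\log\varphi$ satisfies $|\psi|\lesssim\br x$.

We next use Bernstein's method. Let $w=|\nabla\psi|^2$ and $\mathcal N=\frac12\Delta+(a+\nabla\psi)\cdot\nabla$. We have
\begin{equation}\label{eq:HJ}
\tfrac12\Delta\psi+\tfrac12w+a\cdot\nabla\psi+q=0,
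\end{equation}
so $\mathcal N\psi=w/2-q$ and $\mathcal N\partial_i\psi=-\partial_ia\cdot\nabla\psi-\partial_iq$. We already know that $|\nabla\psi|\lesssim\rho$ and $|D^2\psi|\lesssim\rho^2$. It follows that $\mathcal Nw\ge-C\br x^{\alpha-2}\rho^2$, and then that $\mathcal N(\br x^{2-\alpha}w)\ge-C\rho^2$. For $\eta,\epsilon\in(0,1)$ and $K\ge1$, the function
\[
F=\br x^{2-\alpha}w+K\psi-\eta\br x^\alpha-\epsilon\br x^4
\]
has a maximum at some point $z$. There
\[
0\ge\mathcal NF\ge Kw/2-C\big(K\rho+\rho^2+\epsilon\br z^{\alpha+2}\big),
\]
so $\br z^{2-\alpha}w(z)\le C_1(\br z+\br z^\alpha/K+\epsilon\br z^4/K)$, with $C_1\ge1$. Taking $K=2C_1/\eta$ gives
\[
F(z)\le CK\br z-\eta\br z^\alpha/2\le C_\eta .
\]
Letting $\epsilon\to0$ yields $w\le\eta\rho^2+C_\eta\rho$ everywhere. Hence $\nabla\psi=o(\rho)$, and \eqref{eq:HJ} gives $\Delta\psi=o(\rho^2)$.
\end{proof}

A \emph{weight of order} $\theta\in(0,9/10]$ is a function $\Phi=A\mu^{-\theta}\rho^k$, with $A>0$ and $k\in\R$. Constants may depend on $\theta$ and $k$, but never on $A$. We put
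\[
K_s(x)=s^{-d/4}(1+s\rho(x)^2)^{-2},\qquad\sigma(x)^2=\rho(x)^{d-4}/\mu(x).
\]
Because $d\le3$, we have $\int_0^\infty K_s\,ds\asymp\rho^{d/2-2}$. We say that $\wt b\in\Theta$ is \emph{close} to $b$ if $|b-\wt b|\le\eta_0\rho+2M$, where $\eta_0>0$ is the constant fixed in the next proof.

\begin{lemma}\label{lem:weights}
Let $\wt b$ be close to $b$, let $\Phi$ be a weight, and let $0<s\le h$. Then
\begin{gather}
\wt L\Phi\le-c\rho^2\Phi+CA\one_{\{|x|\le C\}},\qquad\wt P_s\Phi\lesssim(1+s\rho^2)^{-8}\Phi,\label{eq:lyap}\\
\wt p_s(x,y)\Phi(y)\lesssim s^{-d/2}\Phi(x),\qquad\|\wt g(x,\cdot)\Phi\|_2\lesssim\rho(x)^{d/2-2}\Phi(x).\label{eq:kernel}
\end{gather}
Moreover, if $0\le q\le p_s(x,\cdot)+\wt p_s(x,\cdot)$, then
\begin{equation}\label{eq:interp}
\|q\mu^{-1/2}\|_2\lesssim K_s(x)\,\mu(x)^{-1/2}\,\|q\|_1^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:logmu},
\[
\wt L\Phi/\Phi=-2\theta(1-\theta)|\nabla U|^2+2\theta(\wt b-b)\cdot\nabla U+o(\rho^2).
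\]
Since $1-\theta\ge1/10$, a small enough $\eta_0$ gives the first inequality. It\^o's formula with localization then gives $\wt P_s\Phi\lesssim\Phi$ and $\int_0^h\wt P_t(\rho^2\Phi)\,dt\lesssim\Phi$. Applying the latter to $\Phi/\rho^2$ gives
\[
s\wt P_s\Phi\lesssim\int_0^s\wt P_t\Phi\,dt\lesssim\Phi/\rho^2 .
\]
Eight iterations with time step $s/8$ complete \eqref{eq:lyap}.

Apply Moser's inequality to the forward equation around $(s,y)$, at the length scale $\min(\sqrt{s/2},1/\rho(y))$. This gives
\[
\wt p_s(x,y)\Phi(y)\lesssim\sup_{s/2\le t\le s}\big(s^{-d/2}\wt P_t\Phi(x)+\wt P_t(\rho^d\Phi)(x)\big)\lesssim s^{-d/2}\Phi(x).
\]
With \eqref{eq:lyap} we get $\|\wt p_s(x,\cdot)\Phi\|_2\lesssim K_s(x)\Phi(x)$. Integration in $s$ completes \eqref{eq:kernel}. Finally, \eqref{eq:interp} follows from these bounds, for $b$ and for $\wt b$, and from
\[
\int q^2/\mu\le\|q\mu^{-3/4}\|_\infty\,\|q\mu^{-1/2}\|_1^{1/2}\,\|q\|_1^{1/2}.\qedhere
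\]
\end{proof}

\begin{lemma}\label{lem:pert}
Let $\wt b$ be close to $b$. Suppose that $\delta=b-\wt b$ satisfies $|\delta|\le\rho\omega$ for a weight $\omega$ of order at most $3/10$. Then
\begin{gather}
\Big|r(x,b)-r(x,\wt b)-\int\wt g(x,y)\cdot\delta(y)\,dy\Big|\lesssim\omega(x)^2/\rho(x),\label{eq:second}\\
\big\|(\wt g-g)(x,\cdot)\,\mu^{-1/2}\big\|_2\lesssim\sigma(x)\big(\omega(x)^{1/4}+\omega(x)\big).\label{eq:gdiff}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:duhamel}, \eqref{eq:bismut} and \eqref{eq:lyap},
\[
|\nabla(u_t-\wt u_t)|\lesssim\int_0^hs^{-1/2}(1+s\rho^2)^{-4}\rho\,\omega\,ds\lesssim\omega .
\]
By \eqref{eq:duhamel} again, the left side of \eqref{eq:second} equals
\[
\Big|\int_0^h\wt P_s\big(\delta\cdot\nabla(u_{h-s}-\wt u_{h-s})\big)(x)\,ds\Big|\lesssim\int_0^h\wt P_s(\rho\omega^2)(x)\,ds\lesssim\omega(x)^2/\rho(x).
\]
Next, $|\wt g-g|(x,y)\lesssim\int_0^h\big(|\wt p_s-p_s|(x,y)+p_s(x,y)\omega(y)\big)ds$. By \eqref{eq:pinsker} and \eqref{eq:lyap}, $\|(\wt p_s-p_s)(x,\cdot)\|_1\lesssim\omega(x)$. Use \eqref{eq:interp} for the first term. For the second, use $\|p_s(x,\cdot)\Phi\|_2\lesssim K_s(x)\Phi(x)$ with $\Phi=\omega\mu^{-1/2}$.
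\end{proof}

\subsection{Asymptotic bound for all predictors}

We first describe $V$ at infinity. Let
\[
H(z)=\int_0^\infty(2\pi s)^{-d/2}e^{-|z|^2/(2s)-s/2}\,ds .
\]
Its Fourier transform is $2/(1+|\xi|^2)$. By Plancherel's formula, $c_d=\|H\|_2^2$ takes the values
\[
c_1=1,\qquad c_2=1/\pi,\qquad c_3=1/(2\pi).
\]
For $|x|\ge1$, with $\lambda=|\nabla U(x)|$, put
\[
H_x(z)=\lambda^{2-d}\,g(x,x+z/\lambda)\,\big(\mu(x)/\mu(x+z/\lambda)\big)^{1/2},
\]
so that $\mu(x)V(x)=\lambda^{d-4}\|H_x\|_2^2$.

\begin{proposition}\label{prop:V}
We have $V\lesssim\sigma^2$, and therefore $B_T(b)\lesssim\ell_T$. As $|x|\to\infty$, $\|H_x-H\,\nabla r(x,b)\|_2\to0$, and therefore
\begin{equation}\label{eq:Vasym}
\mu(x)V(x)=|\nabla U(x)|^{d-4}\big(c_d|\nabla r(x,b)|^2+o(1)\big).
\end{equation}
For fixed $b$, the ratio $|B_T(\wt b)-B_T(b)|/\ell_T$ tends to $0$, uniformly in $T$, when $\wt b\in\Theta$ and $\|\wt b-b\|_\infty\to0$.
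\end{proposition}

\begin{proof}
The first claim is \eqref{eq:kernel} with $\Phi=\mu^{-1/2}$.

Start the process at $x$, and let $q_s$ be the density of $Z_s=\lambda(X_{s/\lambda^2}-x)$. Then $H_x=\int_0^{h\lambda^2}H_{x,s}\,ds$, where
\[
H_{x,s}(z)=q_s(z)\,\big(\mu(x)/\mu(x+z/\lambda)\big)^{1/2}\,\nabla u_{h-s/\lambda^2}(x+z/\lambda).
\]
After rescaling, \eqref{eq:interp} says that for every Borel set $E$,
\begin{equation}\label{eq:dom}
\|H_{x,s}\one_E\|_2\lesssim s^{-d/4}(1+s)^{-2}\,\Prob(Z_s\in E)^{1/4}.
\end{equation}
Fix $s$ and a ball of values of $z$, and let $e=-\nabla U(x)/\lambda$. The drift of $Z$ is $e+O(\lambda^{-1}+\lambda^{-2}|z|)$. By Girsanov's theorem, $q_s$ is within $o(1)$ in $L^1$ of the density of $\mathcal N(se,sI_d)$. By \eqref{eq:kernel}, $q_s$ is bounded on the ball, so the same holds in $L^2$ of the ball. On the ball, the second factor of $H_{x,s}$ is $\exp(-e\cdot z+o(1))$ by \eqref{eq:logmu}, and the third is $\nabla r(x,b)+o(1)$ by \eqref{eq:flow}. The Gaussian density multiplied by $\exp(-e\cdot z)$ is the integrand of $H$. The bound \eqref{eq:dom} controls the outside of the ball and allows integration in $s$. This proves the second claim.

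Let $\|\wt b-b\|_\infty\to0$. The two drifts have the same $U$, and $|\nabla r(x,\wt b)-\nabla r(x,b)|\lesssim\|\wt b-b\|_\infty$ by \eqref{eq:bismut} and \eqref{eq:duhamel}. By \eqref{eq:Vasym} and dominated convergence, it is enough to show that $\wt\mu\wt V\to\mu V$ pointwise. Lemma~\ref{lem:mu} and uniqueness of the invariant density imply that $\wt\mu\to\mu$ locally uniformly. So \eqref{eq:gdiff} gives $\wt g(x,\cdot)\wt\mu^{-1/2}\to g(x,\cdot)\mu^{-1/2}$ in $L^2$ of every ball. The outside of a large ball is controlled by \eqref{eq:interp}, applied to each drift with its own invariant density.
\end{proof}

\begin{corollary}\label{cor:rate}
If $f(x)=v\cdot x$ with $v\neq0$, then $B_T(b)\asymp\ell_T$ for all $b\in\Theta$.
\end{corollary}

\begin{proof}
Let $\phi_t$ be the flow of $-\nabla U$, with $U$ cut off near the origin. Gronwall's lemma gives $r(x,b)=v\cdot\phi_h(x)+O(1)$. The matrix $D\phi_h$ has a bounded inverse, and $D^2\phi_h\to0$ at infinity. Hence the mean of $\nabla r$ over any distant cube, of large but fixed side, is bounded away from zero. Apply Jensen's inequality on each such cube, and then \eqref{eq:Vasym}.
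\end{proof}

\begin{theorem}\label{th:lower}
For every $b_0\in\Theta$ and every neighbourhood $\mathcal U$ of $b_0$,
\[
\liminf_{T\to\infty}\frac1{\ell_T}\Big(\inf_{\wh p}\ \sup_{b\in\mathcal U}\ TR_T(\wh p,b)-B_T(b_0)\Big)\ge0 .
\]
\end{theorem}

The proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). As in the posterior form of that inequality (Bacharach et al., 2019), it is performed for each fixed observation. The direction of differentiation may therefore depend on $X_T$.

\begin{proof}
The symbols $\mu,g,V,\sigma,U$ refer to $b_0$. The preceding lemmas are used with $M+1$ in place of $M$. Fix $\epsilon\in(0,1/4)$.

\emph{Step 1: a parametric submodel.} Take $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$ and $\int_{(0,1)^d}(1-\zeta)^2\le\epsilon$. Consider the cubes of the grid of mesh $1/\log T$ that lie in $\{2U\le(1-\epsilon)\log T\}$. Let $\zeta_i$ be the rescaled copy of $\zeta$ on the $i$th cube. Put
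\[
b_\xi=b_0+\sum_i\xi_i\zeta_i,\qquad\xi_i\in[-a,a]^d,\qquad a=T^{-\epsilon/8}.
\]
All these drifts belong to $\mathcal U$ for large $T$.

Let $D=\{2U\le(1-2\epsilon)\log T\}$. For $x\in D$, let $\psi_x=\sum_iA_i(x)\zeta_i$, with $A_i(x)\in\R^d$, be the orthogonal projection in $L^2(\mu)$ of $g(x,\cdot)/\mu$ on the fields of this form. For $x\notin D$ put $A_i(x)=0$. By Lemma~\ref{lem:mu}, $\mu\ge T^{-1+\epsilon/2}$ on $D$ and on the cubes. Since the $\zeta_i$ have disjoint supports,
\begin{equation}\label{eq:Ai}
\|\psi_x\|_\infty^2\le\sum_i|A_i(x)|^2\lesssim(\log T)^d\,T^{1-\epsilon/2}\,V(x)\one_D(x)\lesssim T^2 .
\end{equation}
We claim that, for large $T$,
\begin{equation}\label{eq:J}
J:=\int\|\psi_x\|_\mu^2\,\mu(x)\,dx\ge B_T(b_0)-C\epsilon\,\ell_T .
\end{equation}
A fixed function in $L^2$ can be approximated by a continuous function $F$ of compact support. The latter is approximated by $\sum_iF(z_i)\zeta_i$, where $z_i$ is the centre of the $i$th cube, with relative squared error at most $\epsilon+o(1)$. Thus $\|\psi_x\|_\mu^2\ge(1-\epsilon-o(1))V(x)$ for each fixed $x$.

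For distant $x\in D$, apply the same argument in the variable $z=\lambda(y-x)$, with $\lambda=|\nabla U(x)|$. The mesh $\lambda/\log T$ tends to zero, and the cubes cover any fixed ball. By Proposition~\ref{prop:V} and \eqref{eq:logmu}, the function to be approximated and the weight are close to members of fixed compact families. So $\|\psi_x\|_\mu^2\ge V(x)-C\epsilon\sigma(x)^2$ for all $x\in D$ outside a fixed ball. Finally, $\{2U\le\log T\}\setminus D$ contributes $O(\epsilon\ell_T)$ to $B_T$. This proves \eqref{eq:J}.

\emph{Step 2: the stationary laws.} Let $\mu_\xi$ be the invariant density of $b_\xi$. Start from $\mu_\xi$, and run the process for time $\tau$ with drift $b_\xi$ or with drift $b_0$. The log-likelihood ratio has quadratic variation $O(a^2\tau)$. Under either law, it exceeds $1/\log T$ in modulus only with negligible probability. With \eqref{eq:mix}, this gives, for bounded $F$,
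\begin{equation}\label{eq:muxi}
|\mu_\xi(F)-\mu(F)|\le o(1)\,\mu(|F|)+(\text{negligible})\,\|F\|_\infty ,
\end{equation}
uniformly in $\xi$. With Lemma~\ref{lem:mu}, it follows that $\mu_\xi/\mu\to1$ locally uniformly.

Let $\mu^\circ$ be $\mu$ conditioned on a sufficiently large fixed ball. Then $\mu^\circ\le(1+\epsilon)\mu_\xi$ for all $\xi$ and large $T$. The same inequality holds between the corresponding laws of the path. At the cost of a factor $1+\epsilon$ in the risk, we may therefore start the process from $\mu^\circ$, which does not depend on $\xi$.

\emph{Step 3: integration by parts.} Give the coordinates of $\xi$ independent priors with density $\pi_1(s)=a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$. The function $\iota=-(\log\pi_1)''$ is nonnegative and has prior mean $\pi^2/a^2$. Let $\E$ denote expectation under the joint law of $\xi$ and the path. Let $q(\xi)$ be the prior density multiplied by the likelihood
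\[
\exp\Big(\int_0^T(b_\xi-b_0)(X_t)\cdot(dX_t-b_0(X_t)dt)-\frac12\int_0^T|b_\xi-b_0|^2(X_t)\,dt\Big).
\]
Fix the path, and let $\partial$ be the derivative in $\xi$ in the direction $(A_i(X_T))_i$. Both $q$ and its gradient vanish on the boundary of the range of $\xi$. Hence
\[
\int\big(\wh p-r(X_T,b_\xi)\big)\,\partial q\,d\xi=\int q\,\partial r(X_T,b_\xi)\,d\xi,\qquad\int q\,(\partial\log q)^2d\xi=-\int q\,\partial^2\log q\,d\xi .
\]
Integrating over the path and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:vT}
\E\big(\wh p-r(X_T,b_\xi)\big)^2\ge
\frac{\big(\E\int g_\xi(X_T,y)\cdot\psi_{X_T}(y)\,dy\big)^2}
{\E\int_0^T|\psi_{X_T}(X_t)|^2dt+\E\sum_{i,k}A_{i,k}(X_T)^2\,\iota(\xi_{i,k})},
\end{equation}
where $g_\xi$ is the kernel of $b_\xi$.

\emph{Step 4: evaluation.} Apply \eqref{eq:gdiff} with $\omega=Ca\mu^{-\epsilon/16}$, which is $o(1)$ on $D$. For $x\in D$ it gives
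\[
\int g_\xi(x,y)\cdot\psi_x(y)\,dy=\|\psi_x\|_\mu^2+o(\sigma(x)^2).
\]
Given $\xi$, the law of $X_T$ is at negligible distance from $\mu_\xi$. By \eqref{eq:muxi}, the expectation in the numerator is $J+o(\ell_T)$.

In the denominator we pass to the stationary law, which costs a factor $1+\epsilon$. For $t\le T-\tau$, the variables $X_t$ and $X_T$ are independent up to a negligible error. By \eqref{eq:muxi}, these times contribute at most $T(J+o(\ell_T))$. By \eqref{eq:Ai} and \eqref{eq:muxi}, the remaining times and the prior term contribute at most
\[
C(\tau+a^{-2})(\log T)^dT^{1-\epsilon/2}\ell_T=o(T).
\]
Thus $\sup_{\mathcal U}TR_T(\wh p,b)\ge(1+\epsilon)^{-2}J-o(\ell_T)$, uniformly in $\wh p$. Use \eqref{eq:J} and let $\epsilon\to0$.
\end{proof}

The theorem and the continuity of $B_T$ in Proposition~\ref{prop:V} lead to the following definition.

\begin{definition}
A family of predictors $\wh p_T$ is \emph{asymptotically efficient} on $\Theta$ if
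\[
\limsup_{T\to\infty}\ \sup_{b\in\Theta}\ \frac{TR_T(\wh p_T,b)-B_T(b)}{\ell_T}\le0 .
\]
\end{definition}

\subsection{Bivariate Ornstein--Uhlenbeck process}\label{sec:OU}

Let $b_0(x)=-Qx$ and $f(x)=v\cdot x$, so that $\nabla r(x,b_0)=e^{-hQ}v$. For $b=b_0+\beta$ in a neighbourhood $\mathcal U$ of $b_0$, \eqref{eq:bismut} and \eqref{eq:duhamel} give
\[
|\nabla r(x,b)-e^{-hQ}v|\lesssim\int_0^hs^{-1/2}\big(P_s|\beta|^2(x)\big)^{1/2}ds .
\]
This tends to zero as $|x|\to\infty$, uniformly on $\mathcal U$. For $d=2$ we have $\gamma=0$, and the change of variable $z=Qx$ gives
\[
\int_{\{1\le x'Qx\le\log T\}}\frac{dx}{\pi|Qx|^2}=\frac{\log\log T}{\det Q}+O(1).
\]
By \eqref{eq:Vasym}, uniformly on $\mathcal U$,
\begin{equation}\label{eq:BOU}
\frac{B_T(b)}{\log\log T}\longrightarrow\frac{v'e^{-2hQ}v}{\det Q}.
\end{equation}

\begin{remark}
For $d=3$ the same calculation gives
\[
\frac{B_T(b)}{\log T}\longrightarrow v'e^{-2hQ}v\int_{\{x'Qx\le1\}}\frac{dx}{2\pi|Qx|}.
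\]
For $d=1$, reversibility and the formula $\int p_t(x,x)\,dx=(1-e^{-Qt})^{-1}$ give
\[
B_T(b_0)\longrightarrow v^2\int_0^h\!\!\int_0^h\frac{e^{-Q(2h-s-t)}}{1-e^{-Q(s+t)}}\,ds\,dt .
\]
\end{remark}

\section{Limit of the risk of a one-step predictor}\label{sec:upper}

We now attain the bound by correcting a plug-in predictor on a separate part of the sample. This is a classical device in semiparametric estimation (Bickel, 1982; Schick, 1986). Here the correction must remain accurate at states that were visited only about $\sqrt{\log T}$ times. The preliminary estimators are therefore tuned to the local number of visits.

\subsection{Construction and lemmas}

Put
\[
T_1=\frac T{\log\log T},\quad N_0=\sqrt{\log T},\quad\kappa=0.27,\quad n(y)=T\mu(y)\rho(y)^{2-d},\quad\nu(y)=\frac{N_0}{n(y)} .
\]
What matters about $\kappa$ is that $1/4<\kappa<2/7$.

A \emph{level} is a number $N=2^kN_0\le T^2$ with $k\in\{0,1,\dots\}$. Let $G_N$ be the set of points $y\in N^{-4}\mathbb Z^d$ with $|y|\le\log T$. For $y\in G_N$, let $E$ be the ball with centre $y$ and radius $N^{-1/7}/\rho(y)$, and put
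\[
\wh\mu_N(y)=\frac1{T_1|E|}\int_0^{T_1}\one_E(X_t)\,dt,\qquad\wh b_N(y)=\frac{\int_0^{T_1}\one_E(X_t)\,dX_t}{\int_0^{T_1}\one_E(X_t)\,dt}.
\]
Call $y$ \emph{active at level $N$} if $T\wh\mu_N(y)\rho(y)^{2-d}\ge N$. We define two preliminary estimators.

\begin{enumerate}
\item \emph{Estimator of $1/\mu$.} For $y\in\R^d$, let $y_N$ be a nearest point of $N^{-4}\mathbb Z^d$. Take the largest level $N$ at which $y_N$ belongs to $G_N$ and is active, and put $\wt w(y)=1/\wh\mu_N(y_N)$. If there is no such level, put $\wt w(y)=0$.
\item \emph{Estimator of $b$.} Fix a sequence that is dense in $\Theta$ for locally uniform convergence. Take the smallest level $N'$ for which some term $b'$ of the sequence satisfies $|b'(y)-\wh b_N(y)|\le2\rho(y)N^{-\kappa}$ at all active points of all levels $N\ge N'$. Let $\wt b$ be the first such term. If there is no such level, let $\wt b$ be the first term of the sequence.
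\end{enumerate}

Let $\mathcal I=[T_1+\sqrt T,\,T-\sqrt T]$, and let $S\sim T$ be its length. Put
\begin{equation}\label{eq:pred}
\wh r(x)=r(x,\wt b)+\frac1S\int_{\mathcal I}\wt w(X_t)\,\wt g(x,X_t)\cdot\big(dX_t-\wt b(X_t)\,dt\big).
\end{equation}
We take a version that is jointly measurable in $x$ and the path. One version serves for all $b$, since the laws of the path are equivalent. The predictor $\wh p_T$ is $\wh r(X_T)$ truncated to the interval $[-T\br{X_T},T\br{X_T}]$. Apart from $f$ and $h$, it uses only $\alpha$ and $M$.

\begin{lemma}\label{lem:pilot}
There are an event $\Omega_T$ and a random variable $\Xi\ge1$, both determined by $X_{(T_1)}$, with the following properties. The complement of $\Omega_T$ has negligible probability, and $\E_b(\Xi^k\one_{\Omega_T})\le C_k$ for every $k$. On $\Omega_T$, the drift $\wt b$ is close to $b$, and everywhere on $\R^d$,
\begin{equation}\label{eq:pilot}
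\frac{|b-\wt b|}\rho+|\wt w\mu-1|\le\Xi\min(1,\nu^\kappa),\qquad0\le\wt w\mu\lesssim1/\nu .
\end{equation}
\end{lemma}

\begin{proof}
Call a level $N$ \emph{good} if every $y\in G_N$ with $n(y)\ge2N$ is active, and every active $y\in G_N$ satisfies
\[
|\wh\mu_N(y)/\mu(y)-1|+|\wh b_N(y)-b(y)|/\rho(y)\le N^{-\kappa}.
\]
We first show that, for every $k$,
\begin{equation}\label{eq:good}
\Prob_b(N\text{ is not good})\le C_kN^{-k}.
\end{equation}

Fix $y\in G_N$. Write $\rho=\rho(y)$ and $n_*=\max(n(y),N)$. Put $\Lambda=Cn_*N^{-d/7}/\log\log T$, with $C$ such that $\Lambda\ge\rho^2T_1\mu(\one_E)$. Let
\[
A=\sup_x\ \rho^2\int_0^{2\tau}P_t\one_E(x)\,dt .
\]
By the strong Markov property, the supremum may be restricted to the closure of $E$. The first inequality of \eqref{eq:lyap}, with $\Phi=\mu^{-1/2}$, then gives $A\lesssim1+\tau\mu(y)^{1/2}$. Considering separately $n_*\le\sqrt T$ and $n_*>\sqrt T$, we get $A\lesssim(\log n_*)^2$.

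Cut $[0,T_1]$ into blocks of length between $\tau$ and $2\tau$. On one block, $Y=\rho^2\int\one_E(X_t)\,dt$ satisfies $\E_bY^j\le j!\,A^{j-1}\E_bY$, by the Markov property. Up to a negligible error in total variation, the even blocks are independent, and so are the odd blocks. For $|F|\lesssim\one_E$ and $t=N^{-0.28}$, Bernstein's inequality therefore gives
\[
\Prob_b\Big(\rho^2\Big|\int_0^{T_1}\big(F(X_s)-\mu(F)\big)ds\Big|>t\Lambda\Big)\le4e^{-ct^2\Lambda/A}+\text{negligible}.
\]
Since $1-3/7-0.56>0.01$ and $\log\log T\le2\log N$, we have $t^2\Lambda/(\log n_*)^2\gtrsim N^{0.01}$. We apply the inequality to $F=\one_E$ and to the coordinates of $\one_E(b-b(y))/\rho$.

Each coordinate of $\rho\int_0^{T_1}\one_E(X_s)\,dW_s$ has quadratic variation $\rho^2\int_0^{T_1}\one_E(X_s)\,ds$. The probability that its modulus exceeds $t\Lambda$, while this variation is at most $2\Lambda$, is at most $2e^{-t^2\Lambda/4}$. The symmetry of $E$ and Lemma~\ref{lem:mu} control the biases:
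\[
\frac{\mu(\one_E)}{|E|\,\mu(y)}=1+O(N^{-2/7}),\qquad\frac{|\mu(\one_E(b-b(y)))|}{\rho\,\mu(\one_E)}\lesssim N^{-2/7}.
\]
Outside the exceptional events we thus have $|T\wh\mu_N(y)\rho^{2-d}-n(y)|\lesssim tn_*$. Hence $y$ is active if $n(y)\ge2N$. If $y$ is active, then $n(y)\asymp n_*$, and both relative errors are $O(t)=o(N^{-\kappa})$. Since $G_N$ has $O(N^{6d})$ points and $N\le T^2$, \eqref{eq:good} follows.

Let $\wh N$ be the smallest level from which on all levels are good, with $\wh N=\infty$ if there is none. Put $\Omega_T=\{\wh N\le\sqrt T\}$ and $\Xi=C(\wh N/N_0)^2$. The claims on probabilities and moments follow from \eqref{eq:good}. The bound $\wt w\mu\lesssim1/\nu$ follows from the definition of an active point.

On $\Omega_T$ we have $N'\le\wh N$, because the true drift satisfies the finitely many constraints of the levels $N\ge\wh N$ with a margin. If $n(y)\ge8\wh N$, there is a level $N\in[n(y)/8,n(y)/4]$, and $y_N$ is active at that level. Both errors in \eqref{eq:pilot} are then $O(n(y)^{-\kappa})$, since passing from a grid point of level $N$ to $y$ costs a relative error $O(N^{-2})$. If $n(y)<8\wh N$, both errors are $O(\wh N/N_0)$, while $\min(1,\nu^\kappa)\gtrsim N_0/\wh N$. This proves \eqref{eq:pilot}.

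Finally, for small $c$ we have $n\ge8\sqrt T$ on the sphere of radius $c(\log T)^{1/\alpha}$. On $\Omega_T$ we therefore have $|b-\wt b|\le1$ on that sphere, and so $|\nabla U-\nabla\wt U|\le2M+1$ there. By homogeneity, $|\nabla U-\nabla\wt U|\le o(1)\rho$ on the whole space. Hence $\wt b$ is close to $b$.
\end{proof}

The next lemma is a variance bound of Kipnis--Varadhan type (see Komorowski, Landim and Olla, 2012), with a gain in the tails.

\begin{lemma}\label{lem:var}
For $F\in L^2(\mu)$ and $S>0$, we have $\operatorname{Var}_b\int_0^SF(X_t)\,dt\lesssim S\,\|F/\rho\|_\mu^2$.
\end{lemma}

\begin{proof}
Integration by parts and \eqref{eq:logmu} give
\[
\|\nabla\varphi\|_\mu^2=\|\nabla(\varphi\sqrt\mu)\|_2^2+\mu\Big(\varphi^2\big(\tfrac14|\nabla\log\mu|^2+\tfrac12\Delta\log\mu\big)\Big)\ge c\|\rho\varphi\|_\mu^2-C\int_{|x|\le C}\varphi^2 .
\]
With the Poincar\'e inequality on a ball, this yields $\|\rho(\varphi-\mu(\varphi))\|_\mu\lesssim\|\nabla\varphi\|_\mu$.

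By density we may take $F\in C_c^\infty$. Let $\varphi_t=\int_0^tP_s(F-\mu(F))\,ds$. The variance equals $2I$, where $I=\int_0^S\mu(F\varphi_t)\,dt$. Since $\partial_t\varphi_t=L\varphi_t+F-\mu(F)$ and $\mu(\varphi_t)=0$, we have
\[
2I=\|\varphi_S\|_\mu^2+\int_0^S\|\nabla\varphi_t\|_\mu^2\,dt .
\]
Therefore $I\lesssim\|F/\rho\|_\mu\int_0^S\|\nabla\varphi_t\|_\mu\,dt\le\|F/\rho\|_\mu\sqrt{2SI}$.
\end{proof}

\subsection{Asymptotic efficiency}

\begin{theorem}\label{th:upper}
The predictors $\wh p_T$ are asymptotically efficient on $\Theta$.
\end{theorem}

\begin{proof}
The squared error of the truncated predictor is $O(T^2\br{X_T}^2)$. By \eqref{eq:mix}, at a negligible cost, we may treat $X_{(T_1)}$, $(X_t)_{t\in\mathcal I}$ and $X_T$ as independent, and we may discard the complement of $\Omega_T$. Since $|r(x,b)|\lesssim\br x$, truncation only reduces the error. It remains to bound
\[
T\int\E\big[(\wh r(x)-r(x,b))^2\one_{\Omega_T}\big]\,\mu(x)\,dx
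\]
under the product law.

Condition on $X_{(T_1)}$ in $\Omega_T$, and let $\E'$ be the conditional expectation. Fix $x$, and put $\delta=b-\wt b$ and $\psi=\wt w\,\wt g(x,\cdot)$. By \eqref{eq:pred}, $\wh r(x)-r(x,b)=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\frac1S\int_{\mathcal I}\psi(X_t)\cdot dW_t,&
I_2&=\frac1S\int_{\mathcal I}(\psi\cdot\delta)(X_t)\,dt-\mu(\psi\cdot\delta),\\
I_3&=\int\wt g(x,y)\cdot\delta(y)\,(\wt w\mu-1)(y)\,dy,&
I_4&=r(x,\wt b)-r(x,b)+\int\wt g(x,y)\cdot\delta(y)\,dy .
\end{align*}
For $\theta\in\{1/8,\kappa\}$, the function $\omega=\Xi\nu^\theta$ is a weight of order $\theta$. By \eqref{eq:pilot}, it bounds both $|\delta|/\rho$ and $|\wt w\mu-1|$. Hence \eqref{eq:lyap} and \eqref{eq:second} give
\begin{equation}\label{eq:I34}
|I_3|+|I_4|\lesssim\Xi^2\,\rho(x)^{-1}\min\big(\nu(x)^{2\kappa},\nu(x)^{1/4}\big).
\end{equation}
It\^o's isometry and Lemma~\ref{lem:var} give
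\[
S\,\E'I_1^2=\|\psi\|_\mu^2,\qquad S\,\E'I_2^2\lesssim\|\psi\cdot\delta/\rho\|_\mu^2 .
\]

Suppose first that $\nu(x)\le1$. Write
\[
\psi\sqrt\mu=\big[g+(\wt g-g)+(\wt w\mu-1)\wt g\big](x,\cdot)\,\mu^{-1/2}.
\]
By \eqref{eq:gdiff} and \eqref{eq:kernel}, with $\theta=\kappa$,
\[
\|\psi\|_\mu\le\sqrt{V(x)}+C\,\Xi\,\sigma(x)\nu(x)^{\kappa/4},\qquad\|\psi\cdot\delta/\rho\|_\mu\lesssim\Xi^2\sigma(x)\nu(x)^\kappa .
\]

Suppose next that $\nu(x)>1$. By \eqref{eq:pilot}, $\wt w\mu\lesssim\Xi\min(1,1/\nu)\le\Xi\nu^{-1/4}$ everywhere. Thus
\[
\wt w^2\mu/T=(\wt w\mu)^2\rho^{2-d}\nu/N_0\lesssim\Xi^2\rho^{2-d}\nu^{1/2}.
\]
Since $|\delta|\lesssim\rho$, \eqref{eq:kernel} yields $\E'(I_1^2+I_2^2)\lesssim\Xi^2\rho(x)^{-2}\nu(x)^{1/2}$.

We now integrate these bounds and \eqref{eq:I34}. We use $T\mu=N_0\rho^{d-2}/\nu$, the inequality $4\kappa>1$, and the bounded moments of $\Xi$. Minkowski's inequality gives
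\[
\big(TR_T(\wh p_T,b)\big)^{1/2}\le\Big(\frac TS\int_{\{\nu\le1\}}V\mu\Big)^{1/2}+C\Big(N_0\int\rho^{d-4}e^{-c|\log\nu|}\Big)^{1/2}+\text{negligible}.
\]

Let $\varrho=(\log T)^{1/\alpha}$. By Lemma~\ref{lem:mu}, $\log\nu=2U-\log T+O(\br x+\log\log T)$. The sets $\{\nu\le1\}$ and $\{2U\le\log T\}$ therefore differ by a shell of radius $\asymp\varrho$ and radial width $o(\varrho)$. This shell contributes $o((\log T)^\gamma)$, so the first integral is $B_T(b)+o(\ell_T)$.

In the second integral, the region outside a suitable annulus $\{\varrho/C\le|x|\le C\varrho\}$ contributes $O(T^{-c})$. On the annulus, \eqref{eq:logmu} shows that the radial derivative of $\log\nu$ is at least $c\varrho^{\alpha-1}$. In polar coordinates the integral is therefore
\[
O\big(\varrho^{d-1}\varrho^{(\alpha-1)(d-5)}\big)=O\big((\log T)^{\gamma-1}\big).
\]
Multiplied by $N_0$, this is $O((\log T)^{\gamma-1/2})=o(\ell_T)$. Since $B_T(b)\lesssim\ell_T$ and $S\sim T$, the theorem follows.
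\end{proof}

\begin{remark}
Apply Theorem~\ref{th:upper} with $M+1$, so that it covers the neighbourhoods of $b_0\in\Theta$. Together with Theorem~\ref{th:lower} and Proposition~\ref{prop:V}, it identifies the local minimax risk:
\[
\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1{\ell_T}\Big|\inf_{\wh p}\ \sup_{b\in\mathcal U}\ TR_T(\wh p,b)-B_T(b_0)\Big|=0 .
\]
For linear $f\ne0$, Corollary~\ref{cor:rate} shows that this determines the risk to first order. We do not treat $d\ge4$, where $K_s$ is not integrable at $s=0$, or $\alpha>2$, where the drift is not Lipschitz.
\end{remark}

\subsection{Bivariate Ornstein--Uhlenbeck process}

We return to the example of Section~\ref{sec:OU}. The limit \eqref{eq:BOU} is the same at all points of a neighbourhood, so there is no need to shrink it. Theorems~\ref{th:lower} and~\ref{th:upper} give the following result.

\begin{corollary}\label{cor:OU}
Let $d=2$, let $Q$ be symmetric positive definite, and let $f(x)=v\cdot x$. For every neighbourhood $\mathcal U$ of the drift $-Qx$,
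\[
\lim_{T\to\infty}\ \frac T{\log\log T}\ \inf_{\wh p}\ \sup_{b\in\mathcal U}R_T(\wh p,b)=\frac{v'e^{-2hQ}v}{\det Q}.
\]
The limit is attained by $\wh p_T$, constructed with $\alpha=2$ and any $M$ such that $\mathcal U\subset\Theta$.
\end{corollary}

In the two-parameter model of Onzon (2013), the efficient risk is asymptotic to $h^2\,v'e^{-2hQ}v/T$. When the linearity of the drift is no longer taken for granted, the matrix $e^{-2hQ}$ remains, and the factor $h^2$ is replaced by $\log\log T/\det Q$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronson, D. G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. \emph{Arch. Rational Mech. Anal.} 25, 81--122.

Bacharach, L., Fritsche, C., Orguner, U. and Chaumette, E. (2019). A tighter Bayesian Cram\'er--Rao bound. \emph{Proc. IEEE ICASSP}.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

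Bosq, D. and Onzon, E. (2012). Asymptotically efficient statistical predictors. \emph{Ann. I.S.U.P.} 56.

Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 252--286.

Falahatgar, M., Orlitsky, A., Pichapati, V. and Suresh, A. T. (2016). Learning Markov distributions: does estimation trump compression? \emph{Proc. IEEE ISIT}.

Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Giordano, M. and Ray, K. (2025). Semiparametric Bernstein--von Mises theorems for reversible diffusions. arXiv:2505.16275.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

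Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2106.13947.

Komorowski, T., Landim, C. and Olla, S. (2012). \emph{Fluctuations in Markov Processes}. Springer.

Kutoyants, Yu. A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.

Kutoyants, Yu. A. and Yoshida, N. (2007). Moment estimation for ergodic diffusion processes. \emph{Bernoulli} 13. arXiv:0711.3957.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006). Efficient prediction for linear and nonlinear autoregressive models. \emph{Ann. Statist.} 34, 2496--2533.

Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 1383--1408.

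Onzon, E. (2013). Asymptotically efficient prediction for LAN families. arXiv:1312.3302.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

Wang, F.-Y. (2022). Wasserstein convergence rate for empirical measures on noncompact manifolds. \emph{Stochastic Process. Appl.} 144, 271--287.

\endgroup
\end{document}
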